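\documentclass[a4paper,11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\def\x{{\mathbf{x}}}
\def\y{{\mathbf{y}}}
\def\u{{\mathbf{u}}}
\def\v{{\mathbf{v}}}
\def\A{{\mathbf{A}}}
\def\G{{\mathbf{G}}}
\def\H{{\mathbf{H}}}
\def\I{{\mathbf{I}}}
\def\M{{\mathbf{M}}}
\def\P{{\mathbf{P}}}
\def\X{{\mathbf{X}}}
\def\Y{{\mathbf{Y}}}
\def\EV{{\mathbf{EV}}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mbS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\trace}{\mathrm{Tr}}
\newcommand{\rank}{\mathrm{rank}}

\title{A Short Proof of Faster Projection-free Rates\\ over the Spectrahedron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
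The conditional gradient method minimizes a $\beta$-smooth convex function over the spectrahedron with one eigenvector computation per iteration, and its error after $t$ iterations is $O(\beta/t)$. In 2016 Garber gave a randomized variant with essentially the same iteration cost. He proved that for $\alpha$-strongly convex objectives its expected error also decays like $t^{-4/3}$, with a constant that depends on the rank of the optimum $\X^*$, and like $t^{-2}$, with a constant that depends on the smallest non-zero eigenvalue of $\X^*$. His proof builds a decomposition of $\X^*$ that matches the decomposition of the current iterate.

We give a short, self-contained proof of this theorem in which $\X^*$ is never decomposed. Instead we clip the eigenvalues of the gradient, which bounds the progress of a step by a quadratic form and leads to a single linear recurrence. For the same algorithm and step-sizes, the argument gives the expected error
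\[
O\left(\min\left\{\frac{\beta}{t},\ \frac{\rank(\X^*)\,\beta^2}{\alpha t^2}\right\}\right)
\]
when eigenvectors are computed to this accuracy. This bound is at least as good as each of the three original ones, and does not involve the eigenvalues of $\X^*$.
\end{abstract}

\section{Introduction}

Many convex relaxations of low-rank problems, matrix completion among them, ask to minimize a smooth function over the spectrahedron, the set of positive semidefinite matrices of trace one. Projecting onto this set takes a full eigen-decomposition, whereas a linear function can be minimized over it with one eigenvector. This makes the conditional gradient (CG) method \cite{FW56} attractive in high dimension \cite{Hazan08,JS10,Jaggi13}. Its weakness is a worst-case rate of $1/t$, which persists under strong convexity.

Garber \cite{Garber16} obtained faster rates while keeping one eigenvector computation per iteration. His method samples a rank-one component of the iterate and moves weight from it to a new component, which is found by a regularized eigenvector problem. His analysis has three stages. The optimum is first decomposed into rank-one terms close to those of the iterate, plus a remainder (Lemmas 2--4 of \cite{Garber16}; we use the arXiv numbering). The two parameters of this decomposition are then tuned in two different ways (Lemmas 5--6). Finally, three recurrences, two of them nonlinear, are solved separately (Lemmas 7--9).

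Later research has reached linear rates by changing the algorithm or adding assumptions. Block methods compute several eigenvectors at a time \cite{AHHL17,DFXY20,QWZ26}. The standard CG method is eventually linearly convergent when the optimum has rank one and strict complementarity holds \cite{Garber19}. Methods that combine CG, away and pairwise steps converge linearly for any rank, with \cite{Garber25} or without \cite{Garber26} strict complementarity. These results do not cover the algorithm of \cite{Garber16}, and we know of no proof of its guarantee other than the original one.

In this paper we give a much shorter proof. The decomposition of the optimum is replaced by one inequality on the smallest eigenvalue of a rank-one perturbation (Lemma \ref{lem:clip}), proved by evaluating a quadratic form at two vectors. There are no parameters to tune, and one linear recurrence gives all three rates. The proof also improves the guarantee, as shown in Table \ref{table:compare}.

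Several ingredients come from earlier work. From \cite{Garber16} we keep the algorithm, the elementary handling of its step-sizes and first iterate, and the idea of comparing the new component with both a projection of the old one and a bottom eigenvector of the gradient. There the projection is onto eigenvectors of the \emph{optimum}. Ours is onto eigenvectors of the \emph{gradient}, below a level set by the step-size, and this is what removes the need for a decomposition. Eigenspaces of the gradient also appear in \cite{DFXY20,Garber25}, under an eigengap assumption that we do not need. Shifting the gradient by its smallest eigenvalue is a standard device, used for instance in \cite{Garber26}. Lemma \ref{lem:rank} is a known comparison of trace and Frobenius distances \cite{CCC19}, whose proof we include. The comparison of our bound with the original three follows a similar computation in \cite[Section 1.1]{AHHL17}.

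\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|l|c|}
\hline
Method and analysis & Iterations to (expected) error $\epsilon$ \\ \hline
Standard CG \cite{Hazan08,Jaggi13} & $\frac{\beta}{\epsilon}$ \\ \hline
Algorithm \ref{alg:1}, analysis of \cite{Garber16} & $\min\left\{\frac{\beta}{\epsilon},\ \frac{\beta\sqrt{r}}{\alpha^{1/4}\epsilon^{3/4}},\ \frac{\beta}{\lambda_{\min}(\X^*)\sqrt{\alpha\epsilon}}\right\}$ \\ \hline
Algorithm \ref{alg:1}, this paper & $\min\left\{\frac{\beta}{\epsilon},\ \frac{\beta\sqrt{r}}{\sqrt{\alpha\epsilon}}\right\}$ \\ \hline
\end{tabular}
\caption{Iteration bounds, up to universal constants, with one eigenvector computation per iteration. Here $r=\rank(\X^*)$, and $\lambda_{\min}(\X^*)\le 1/r$ is the smallest non-zero eigenvalue of the optimum.}
\label{table:compare}
\end{table}

\subsection{Paper organization}

Section \ref{sec:prelim} fixes the notation and the problem. Section \ref{sec:approach} recalls the algorithm, explains the idea of the proof and states the main theorem. Section \ref{sec:analysis} contains the complete proof, which relies only on basic linear algebra.

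\section{Preliminaries and Notation}\label{sec:prelim}

We write $\mbS_d$ for the real symmetric $d\times d$ matrices, with inner product $\X\bullet\Y=\trace(\X\Y)$ and Frobenius norm $\Vert\cdot\Vert_F$. Vectors carry the Euclidean norm $\Vert\cdot\Vert$. The spectrahedron is
\[
\mS_d:=\{\X\in\mbS_d \mid \X\succeq 0,\ \trace(\X)=1\},
\]
and for $\X\in\mS_d$ the symbol $\lambda_{\min}(\X)$ stands for its smallest \emph{non-zero} eigenvalue. Unit vectors $\v,\x$ satisfy
\begin{equation}\label{eq:dist}
\tfrac12\Vert\v\v^\top-\x\x^\top\Vert_F^2=1-(\v^\top\x)^2=\v^\top(\I-\x\x^\top)\v .
\end{equation}
For $\A\in\mbS_d$ and $\xi\ge 0$, the oracle $\EV_\xi(\A)$ may return any unit vector $\v$ with $\v^\top\A\v\ge\lambda_{\max}(\A)-\xi$.

\begin{definition}
Let $0<\alpha\le\beta$. A differentiable function $f:\mbS_d\to\mathbb{R}$ is $\alpha$-strongly convex and $\beta$-smooth if all $\X,\Y\in\mbS_d$ satisfy
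\[
\frac{\alpha}{2}\Vert\Y-\X\Vert_F^2\ \le\ f(\Y)-f(\X)-(\Y-\X)\bullet\nabla f(\X)\ \le\ \frac{\beta}{2}\Vert\Y-\X\Vert_F^2 .
\]
\end{definition}

\subsection{Problem setting}

We consider the problem $\min_{\X\in\mS_d}f(\X)$ for an $\alpha$-strongly convex and $\beta$-smooth $f$. Its minimizer is denoted by $\X^*$, and $r:=\rank(\X^*)$. The error of an iterate $\X_t$ is $h_t:=f(\X_t)-f(\X^*)$.

\section{Our Approach}\label{sec:approach}

\subsection{The rank one-regularized conditional gradient algorithm}

Algorithm \ref{alg:1} is the method of \cite{Garber16}, without any change. It stores its iterate as a list of weighted rank-one components. Each step transfers weight from a sampled component to a new one, and a component whose weight reaches zero leaves the list.

\begin{algorithm}[ht]
\caption{Randomized rank one-regularized conditional gradient \cite{Garber16}}
\label{alg:1}
\begin{algorithmic}[1]
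\STATE input: step-sizes $\{\eta_t\}_{t\ge1}$, tolerances $\{\xi_t\}_{t\ge0}$, any unit vector $\x_0$
\STATE $\x_1\gets\EV_{\xi_0}(-\nabla f(\x_0\x_0^\top))$, \quad $\X_1\gets\x_1\x_1^\top$
\FOR{$t=1,2,\dots$}
\STATE let $\X_t=\sum_{i=1}^k a_i\x_i\x_i^\top$ be the stored decomposition
\STATE draw $i_t$ with $\Pr[i_t=i]=a_i$
\STATE $\tilde\eta_t\gets\eta_t/2$ if $a_{i_t}\ge\eta_t$, and $\tilde\eta_t\gets a_{i_t}$ otherwise
\STATE $\v_t\gets\EV_{\xi_t}\left(-\nabla f(\X_t)+\eta_t\beta\,\x_{i_t}\x_{i_t}^\top\right)$
\STATE $\X_{t+1}\gets\X_t+\tilde\eta_t\left(\v_t\v_t^\top-\x_{i_t}\x_{i_t}^\top\right)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{A new analysis: clipping the gradient}

Adding a multiple of $\I$ to the gradient does not affect a step. So let $\G$ be the gradient, shifted to have smallest eigenvalue $0$, and let $\mu=\eta_t\beta$. When the component $\x$ is sampled, the oracle approximately solves
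\[
m(\x)=\min_{\Vert\v\Vert=1}\ \v^\top\left(\G+\mu(\I-\x\x^\top)\right)\v ,
\]
and the step gains at least $\x^\top\G\x-m(\x)-\xi_t$ per unit of weight moved. The obstacle is that $m(\x)$ is not linear in $\x\x^\top$. Its expectation therefore depends on the stored decomposition of $\X_t$, over which we have little control.

We avoid this by bounding $m(\x)$ by a quadratic form $\x^\top\H\x$, whose expectation is $\X_t\bullet\H$ for \emph{every} decomposition. To guess $\H$, note that $m(\x)=\min\{g,\mu\}$ when $\x$ is an eigenvector of $\G$ with eigenvalue $g$. This suggests clipping the spectrum of $\G$, and we will see that clipping at $2\mu$ works for all $\x$.

To state the result, denote the rate of \cite{Garber16} and the new rate by
\[
B_t:=\min\left\{\frac{\beta}{t},\ \left(\frac{\beta\sqrt{r}}{\alpha^{1/4}t}\right)^{4/3},\ \left(\frac{\beta}{\sqrt{\alpha}\,\lambda_{\min}(\X^*)\,t}\right)^{2}\right\},
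\qquad
R_t:=\min\left\{\frac{\beta}{t},\ \frac{r\beta^2}{\alpha t^2}\right\}.
\]

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\{b_t\}$ be either of the sequences $\{B_t\}$ and $\{R_t\}$, and let $c\ge0$. Run Algorithm \ref{alg:1} with $\xi_0=\beta$, and with $\eta_t=18/(t+8)$ and $\xi_t\le c\,b_t$ for $t\ge1$. Then every iterate lies in $\mS_d$, and
\[
\forall t\ge1:\qquad \E\left[f(\X_t)-f(\X^*)\right]\ \le\ 9(324+c)\,b_t .
\]
\end{theorem}

Some comments on the statement:
\begin{itemize}
\item The case $b_t=B_t$ is Theorem 1 of \cite{Garber16}, with the same step-sizes and tolerances.

\item The case $b_t=R_t$ is, as far as we know, new. In the $t^{-2}$ rate it replaces the factor $\lambda_{\min}(\X^*)^{-2}$ by $r$. The former is at least $r^2$, and can be arbitrarily large already for $r=2$.

\item The factor $r$ in $R_t$ cannot be replaced by $o(r)$, by the standard sparsity example (see \cite{Jaggi13}). Take $d$ even and $f(\X)=\frac12\Vert\X-\I/d\Vert_F^2$, so that $\alpha=\beta=1$ and $r=d$. Since $\rank(\X_t)\le t$, we have $h_t=\frac12(\Vert\X_t\Vert_F^2-\frac1d)\ge\frac12(\frac1t-\frac1d)$, which equals $r/(8t^2)$ at $t=d/2$.

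\item The shifted and clipped gradients appear only in the proof. The algorithm never computes them.
\end{itemize}

\section{Analysis}\label{sec:analysis}

\subsection{Two matrix inequalities}

The first lemma is the heart of the proof.

\begin{lemma}[clipping]\label{lem:clip}
Let $\G\in\mbS_d$ have smallest eigenvalue $0$, and let $\mu>0$. Let $\H$ be obtained from $\G$ by keeping its eigenvectors and replacing each eigenvalue $g$ with $\min\{g,2\mu\}$, so that $0\preceq\H\preceq2\mu\I$ and $\H\preceq\G$. Then for every unit vector $\x$, the smallest eigenvalue $m$ of $\M:=\G+\mu(\I-\x\x^\top)$ satisfies
\[
m\le\x^\top\H\x .
\]
\end{lemma}

\begin{proof}
Let $\P$ be the orthogonal projection onto the span of the eigenvectors of $\G$ with eigenvalue at most $2\mu$, so that $\H=\P\G\P+2\mu(\I-\P)$. Put $\y=\P\x$ and $p=\Vert\y\Vert^2=\x^\top\y\in[0,1]$. Evaluating the quadratic form of $\M$ at $\y$ gives
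\[
pm\ \le\ \y^\top\M\y\ =\ \y^\top\G\y+\mu(p-p^2)\ \le\ \y^\top\G\y+\mu(1-p).
\]
Evaluating it at a unit vector in the kernel of $\G$ gives $m\le\mu$, hence $(1-p)m\le\mu(1-p)$. The two inequalities add up to $m\le\y^\top\G\y+2\mu(1-p)=\x^\top\H\x$.
\end{proof}

The second lemma is known \cite{CCC19}. It is how the rank of the optimum enters the analysis.

\begin{lemma}\label{lem:rank}
If $\X,\Y\in\mS_d$ and $0\preceq\H\preceq2\mu\I$, then
\[
(\X-\Y)\bullet\H\ \le\ 2\mu\min\left\{1,\ \sqrt{\rank(\Y)}\,\Vert\X-\Y\Vert_F\right\}.
\]
\end{lemma}

\begin{proof}
The first bound holds since $\X\bullet\H\le2\mu$ and $\Y\bullet\H\ge0$. For the second, take an eigen-decomposition $\X-\Y=\sum_j\sigma_j\u_j\u_j^\top$. The $\sigma_j$ sum to zero, so
\[
(\X-\Y)\bullet\H=\sum_j\sigma_j\,\u_j^\top\H\u_j\ \le\ 2\mu\sum_{\sigma_j>0}\sigma_j\ =\ 2\mu\sum_{\sigma_j<0}|\sigma_j| .
\]
The quadratic form of $\X-\Y$ is non-negative on the kernel of $\Y$, so at most $\rank(\Y)$ of the $\sigma_j$ are negative. By the Cauchy--Schwarz inequality, the last sum is at most $\sqrt{\rank(\Y)}\,\Vert\X-\Y\Vert_F$.
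\end{proof}

\subsection{The progress of one iteration}

From now on $\eta_t=18/(t+8)$. We first check feasibility and the size of the steps, as in \cite[Observation 1]{Garber16}.

\begin{observation}\label{obs:weights}
For every $t\ge1$, the stored weights of $\X_t$ sum to one and are all at least $\eta_t/2$. Consequently $\X_t\in\mS_d$ and $\eta_t/2\le\tilde\eta_t\le\eta_t$.
\end{observation}

\begin{proof}
For $t=1$ the only weight is $1=\eta_1/2$. Iteration $t$ either splits a weight $a\ge\eta_t$ into $\eta_t/2$ and $a-\eta_t/2\ge\eta_t/2$, or passes a weight $a\in[\eta_t/2,\eta_t)$ intact to the new component. Since $\eta_{t+1}\le\eta_t$, the claim follows by induction.
\end{proof}

\begin{lemma}\label{lem:step}
For every $t\ge1$,
\[
\E[h_{t+1}]\ \le\ \left(1-\frac{\eta_t}{2}\right)\E[h_t]+\eta_t\left(324R_t+\xi_t\right).
\]
\end{lemma}

\begin{proof}
Condition on everything that precedes the draw of $i_t$, and write $\E_t$ for the conditional expectation. Let $\mu=\eta_t\beta$ and $\G=\nabla f(\X_t)-\lambda\I$, where $\lambda$ is the smallest eigenvalue of $\nabla f(\X_t)$. The matrices $\G$ and $\nabla f(\X_t)$ have the same inner product with any matrix of trace zero. Let $\H,\M,m$ be as in Lemma \ref{lem:clip}, with $\x=\x_{i_t}$. Note that $\G$ and $\H$ do not depend on $i_t$.

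The matrix passed to the oracle equals $(\mu-\lambda)\I-\M$. Hence, by Lemma \ref{lem:clip},
\begin{equation}\label{eq:oracle}
\v_t^\top\M\v_t\ \le\ m+\xi_t\ \le\ \x^\top\H\x+\xi_t .
\end{equation}
It follows that
\begin{align*}
h_{t+1}-h_t
&\le\tilde\eta_t\left(\v_t^\top\G\v_t-\x^\top\G\x\right)+\tilde\eta_t^2\beta\,\v_t^\top(\I-\x\x^\top)\v_t
&&\text{by smoothness and \eqref{eq:dist}}\\
&\le\tilde\eta_t\left(\v_t^\top\M\v_t-\x^\top\G\x\right)
&&\text{since }\tilde\eta_t\beta\le\mu\\
&\le\tilde\eta_t\,\x^\top(\H-\G)\x+\tilde\eta_t\xi_t
&&\text{by \eqref{eq:oracle}}\\
&\le\frac{\eta_t}{2}\,\x^\top(\H-\G)\x+\eta_t\xi_t
&&\text{by $\H\preceq\G$ and Observation \ref{obs:weights}.}
\end{align*}
Since $\E_t[\x\x^\top]=\X_t$, we get
\begin{equation}\label{eq:avg}
\E_t[h_{t+1}]\ \le\ h_t+\frac{\eta_t}{2}\,\X_t\bullet(\H-\G)+\eta_t\xi_t .
\end{equation}
Now let $\delta=\Vert\X_t-\X^*\Vert_F$. Then
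\begin{align*}
\X_t\bullet(\H-\G)
&\le(\X^*-\X_t)\bullet\G+(\X_t-\X^*)\bullet\H
&&\text{since }\X^*\bullet(\G-\H)\ge0\\
&\le-h_t-\frac{\alpha}{2}\delta^2+2\mu\min\{1,\sqrt{r}\,\delta\}
&&\text{by strong convexity and Lemma \ref{lem:rank}}\\
&\le-h_t+2\min\{\mu,\ r\mu^2/\alpha\}
&&\text{since }2\mu\sqrt{r}\,\delta\le\tfrac{\alpha}{2}\delta^2+\tfrac{2r\mu^2}{\alpha}\\
&\le-h_t+2\cdot324R_t
&&\text{since }\mu\le18\beta/t .
\end{align*}
Substituting this into \eqref{eq:avg} and taking expectations proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Feasibility is part of Observation \ref{obs:weights}. For the rate we use two properties of $\{b_t\}$:
\begin{equation}\label{eq:props}
t^2b_t\text{ is non-decreasing},\qquad\text{and}\qquad b_t\ge R_t .
\end{equation}
The first holds because $t^2b_t$ is a minimum of non-decreasing functions of $t$. For the second we compare $R_t$ with the three terms of $B_t$. It is at most the first by definition, and at most the third since $r\le r^2\le\lambda_{\min}(\X^*)^{-2}$. As a minimum is at most a weighted geometric mean, also
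\[
R_t\le\left(\frac{\beta}{t}\right)^{2/3}\left(\frac{r\beta^2}{\alpha t^2}\right)^{1/3}
=\left(\frac{\beta r^{1/4}}{\alpha^{1/4}t}\right)^{4/3}
\le\left(\frac{\beta\sqrt{r}}{\alpha^{1/4}t}\right)^{4/3}.
\]

Let $C=9(324+c)$. We show by induction that $\E[h_t]\le Cb_t$. For $t=1$ put $\X_0=\x_0\x_0^\top$. Smoothness with \eqref{eq:dist}, the choice of $\x_1$, and convexity give, in this order,
\begin{align*}
f(\X_1)&\le f(\X_0)+(\X_1-\X_0)\bullet\nabla f(\X_0)+\beta\\
&\le f(\X_0)+(\X^*-\X_0)\bullet\nabla f(\X_0)+\xi_0+\beta\ \le\ f(\X^*)+2\beta .
\end{align*}
Since $\alpha\le\beta$ we have $R_1=\beta$, so $h_1\le2R_1\le Cb_1$.

If the claim holds for $t$, then Lemma \ref{lem:step} and \eqref{eq:props} yield
\[
\E[h_{t+1}]\ \le\ \frac{t-1}{t+8}\,Cb_t+\frac{18(324+c)}{t+8}\,b_t
\ =\ \frac{t+1}{t+8}\,Cb_t
\ \le\ \frac{t^2}{(t+1)^2}\,Cb_t
\ \le\ Cb_{t+1},
\]
where we used $t^2(t+8)-(t+1)^3=5t^2-3t-1>0$ for $t\ge1$.
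\end{proof}

\paragraph{Remark (quadratic growth).}
It is noted in \cite{Garber16} that the analysis there uses strong convexity only through the inequality $f(\X)-f(\X^*)\ge\frac{\alpha}{2}\Vert\X-\X^*\Vert_F^2$ on $\mS_d$. Our proof also works for a convex and $\beta$-smooth $f$ that satisfies only this inequality, with $\alpha\le\beta$. In Lemma \ref{lem:step}, use $(\X^*-\X_t)\bullet\G\le-h_t\le-\frac12h_t-\frac{\alpha}{4}\delta^2$ in place of strong convexity. The recurrence becomes
\[
\E[h_{t+1}]\le\left(1-\frac{\eta_t}{4}\right)\E[h_t]+\eta_t\epsilon_t,
\qquad\text{where}\quad
\epsilon_t:=\frac{81t^2}{(t+8)^2}(648+c)\,b_t\ \ge\ 648R_t+\xi_t .
\]
By \eqref{eq:props}, $\epsilon_{t+1}\ge\left(\frac{t+8}{t+9}\right)^2\epsilon_t\ge(1-\eta_t/8)\,\epsilon_t$. Induction from $h_1\le2\beta$ then gives $\E[h_t]\le8\epsilon_t=O(b_t)$.

\begin{thebibliography}{99}

\bibitem{AHHL17}
Z.~Allen-Zhu, E.~Hazan, W.~Hu, and Y.~Li.
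Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls.
In \emph{NIPS}, 2017. arXiv:1708.02105.

\bibitem{CCC19}
P.~J. Coles, M.~Cerezo, and L.~Cincio.
Strong bound between trace distance and Hilbert-Schmidt distance for low-rank states.
\emph{Physical Review A}, 100:022103, 2019. arXiv:1903.11738.

\bibitem{DFXY20}
L.~Ding, Y.~Fei, Q.~Xu, and C.~Yang.
Spectral Frank-Wolfe algorithm: Strict complementarity and linear convergence.
In \emph{ICML}, 2020. arXiv:2006.01719.

\bibitem{FW56}
M.~Frank and P.~Wolfe.
An algorithm for quadratic programming.
\emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem{Garber16}
D.~Garber.
Faster projection-free convex optimization over the spectrahedron.
In \emph{NIPS}, 2016. arXiv:1605.06203.

\bibitem{Garber19}
D.~Garber.
Linear convergence of Frank-Wolfe for rank-one matrix recovery without strong convexity.
arXiv:1912.01467, 2019.

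\bibitem{Garber25}
D.~Garber.
A randomized linearly convergent Frank-Wolfe-type method for smooth convex minimization over the spectrahedron.
arXiv:2503.01441, 2025.

\bibitem{Garber26}
D.~Garber.
Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity.
arXiv:2608.09569, 2026.

\bibitem{Hazan08}
E.~Hazan.
Sparse approximate solutions to semidefinite programs.
In \emph{LATIN}, 2008.

\bibitem{Jaggi13}
M.~Jaggi.
Revisiting Frank-Wolfe: Projection-free sparse convex optimization.
In \emph{ICML}, 2013.

\bibitem{JS10}
M.~Jaggi and M.~Sulovsk\'y.
A simple algorithm for nuclear norm regularized problems.
In \emph{ICML}, 2010.

\bibitem{QWZ26}
H.~Qi, H.~Wang, and L.~Zhang.
Rank-adaptive and linearly convergent Frank-Wolfe method over spectrahedron via nonconvex oracle.
arXiv:2609.08522, 2026.

\end{thebibliography}

\end{document}
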